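# Convergence and Non-convergence of Recursive Least Squares in Autoregressive Models with Minimal Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the conditions of Sharia and Zhong (2015) for recursive least squares in a scalar AR($m$) model can be weakened. We assume that the smallest eigenvalue $\lambda_t$ of the information matrix diverges, and that the innovations are martingale differences with conditional variances $O(g(\lambda_t))$. Here $g$ is non-decreasing, $g(x)/x$ is non-increasing and $\int_1^\infty g(x)x^{-2}dx<\infty$. These assumptions imply strong consistency for exactly three classes of models: the non-explosive ones, the purely explosive ones, and certain overfitted explosive ones described by gaps in a Taylor series. For these classes the guaranteed rate is given by an exact integral test. In every other model, one fixed sequence of independent symmetric innovations with unit variances almost surely prevents convergence to the true parameter.

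## 1 Introduction

Sharia and Zhong (2015) derived rates of convergence for stochastic approximation with matrix step-sizes, and applied them to estimation in time series. We find the limits of this application, and begin by recalling it.

Let
$$X_t=\theta^Tx_t+\xi_t,\qquad x_t=(X_{t-1},\dots,X_{t-m})^T,\tag{1.1}$$
where $\xi_t$ is a martingale difference with conditional variance $\sigma_t^2$. The recursive least squares (RLS) estimator is
$$\hat\theta_t=\hat\theta_{t-1}+I_t^{-1}x_t(X_t-x_t^T\hat\theta_{t-1}),\qquad I_t=I_{t-1}+x_tx_t^T,\tag{1.2}$$
with $I_0$ positive definite. Corollary 5.5 of Sharia and Zhong (2015) assumes that, for a non-decreasing sequence $\kappa_t\to\infty$,

**(P1)** $I_t/\kappa_t$ has a positive definite limit;

**(P2)** $\sigma_t^2\le\kappa_t^{\epsilon^0}$ eventually, for some $\epsilon^0\in[0,1)$.

It concludes that $\kappa_t^{1-\delta}|\hat\theta_t-\theta|^2\to0$ for all $\delta\in(\epsilon^0,1]$. Very little is asked of the innovations: they need only two moments, and their variances may vanish or grow.

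If $m=1$, condition (P1) says only that the information diverges. If $m\ge2$, it forces all eigenvalues of $I_t$ to grow at one rate, which typically fails when there are unit or explosive roots. The weakest possible substitute is *minimal excitation*, that is, divergence of the smallest eigenvalue $\lambda_t$ of $I_t$. Indeed, two runs of (1.2) started at $\hat\theta_0$ and $\hat\theta_0'$ differ by $I_t^{-1}I_0(\hat\theta_0-\hat\theta_0')$.

For non-random regressors and bounded variances, minimal excitation is sufficient (Lai et al. (1979)). For predictable regressors it is not. Lai and Wei (1982) require in addition that $(\log\lambda_{\max}(I_t))^{1+\delta}=o(\lambda_t)$, where $\delta=0$ is allowed under higher moments, and they show by an example that the logarithm is needed. For the model (1.1), Lai and Wei (1983) proved strong consistency for every $\theta$, provided that
$$\liminf_t\sigma_t^2>0\quad\text{and}\quad\sup_tE\{|\xi_t|^{2+\delta}\mid\mathcal F_{t-1}\}<\infty\ \text{ for some }\delta>0.\tag{1.3}$$
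(See Duflo et al. (1991) and Nielsen (2005) for vector models, and Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) for finite sample bounds.) The known inconsistency in explosive vector models (Phillips and Magdalinos (2013)) comes from a root with several independent eigenvectors, which cannot occur in (1.1).

We show that the logarithmic obstruction is absent from (1.1), but that there is a different one. It can be seen informally by fitting two lags to $X_t=aX_{t-1}+\xi_t$ with $a>1$. One large innovation disturbs the estimate of the explosive coefficient, so the next prediction error is of the same order as that innovation. By then the innovation has itself become a regressor, and it receives a spurious coefficient.

Our results are as follows.

- Condition (P1) can be replaced by $\kappa_t=O(\lambda_t)$, with no loss in the rate, if and only if $\theta$ is *regular* in the sense of Section 2 (Corollary 5.2). All non-explosive models are regular, whatever their unit roots.
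- For every other $\theta$, strong consistency fails for independent symmetric innovations with unit variances (Theorem 5.1).
- For regular $\theta$, the allowed growth of the variances and the rate are governed by one integral test, under the monotonicity assumptions of Section 2. The test cannot be weakened for any $\theta$ (Theorems 4.3 and 5.3).
- Suppose that there are both explosive and non-explosive roots, and none is zero. Under minimal excitation and our variance condition, $\hat\theta_t\to\theta$ exactly on the paths where $\xi_t^2/\lambda_t\to0$ (Theorem 4.6). This gives the sharp form of the moment condition in (1.3) (Corollary 5.5).

All the failures established here are failures of almost sure convergence.

Several tools come from earlier work. The identity behind Lemma 3.2 is that of Lai and Wei (1982). The separation and normalisation of the explosive part go back to Anderson (1959) and Lai and Wei (1983). Ghai et al. (2020) used multiples of the characteristic polynomial to express a regressor through earlier ones, as we do in Lemma 3.3.

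## 2 Main objects and notation

Let $(\xi_t)_{t\ge1}$ be a martingale difference with respect to $(\mathcal F_t)$, with finite $\sigma_t^2=E\{\xi_t^2\mid\mathcal F_{t-1}\}$. The values $\hat\theta_0$, $I_0$ and $X_s$ ($s\le0$) are arbitrary and non-random, and only finitely many of these $X_s$ are non-zero. We define $x_s$ and $\xi_s$ for $s\le0$ by (1.1).

For a positive definite $H$, write $\|v\|_H^2=v^TH^{-1}v$. Put
$$\Delta_t=\hat\theta_t-\theta,\qquad M_t=I_t\Delta_t=M_0+\sum_{s=1}^tx_s\xi_s,\qquad V_t=\|M_t\|_{I_t}^2,$$
$$\ell_t=\|x_t\|_{I_t}^2,\qquad Q_t=1+\sum_{s\le t}\xi_s^2,\qquad \zeta_t=(\xi_{t-1},\dots,\xi_{t-m})^T.$$
We shall often use $|I_t^{-1}v|^2\le\|v\|_{I_t}^2/\lambda_t$, and also
$$1-\ell_t=\frac{\det I_{t-1}}{\det I_t},\qquad I_{t-1}^{-1}-I_t^{-1}=\frac{I_t^{-1}x_tx_t^TI_t^{-1}}{1-\ell_t}.\tag{2.1}$$

The *roots* $\rho_1,\dots,\rho_m$ are the zeros of $p(z)=z^m-\theta^{(1)}z^{m-1}-\dots-\theta^{(m)}$. Let $\phi(z)=\prod(1-\rho_iz)$, let $B$ be the backward shift, and let $A$ be the companion matrix of $p$. Then
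$$x_{t+1}=Ax_t+e_1\xi_t,\qquad\phi(B)x_t=\zeta_t.\tag{2.2}$$
The first coordinate vector $e_1$ is cyclic for $A$, that is, $e_1,Ae_1,\dots,A^{m-1}e_1$ form a basis. The second equation in (2.2) gives
$$I_t\le C(I_{t-1}+|\zeta_t|^2\mathbf I).\tag{2.3}$$

Write $p=p_0p_1$, where $p_0$ has the $k$ roots with $|\rho|\le1$ and $p_1$ has the $n=m-k$ roots with $|\rho|>1$. Define $\phi_0,\phi_1,A_0,A_1$ accordingly. The model is *non-explosive* if $n=0$, *purely explosive* if $k=0$, and *mixed* otherwise. In the mixed case put
$$\beta(z)=\frac{\phi_1(z)}{p_1(z)}=\sum_{i\ge0}\beta_iz^i.$$
This is a non-constant finite Blaschke product. Its coefficients are real and decay geometrically, and $\beta_0\ne0$.

We call $\theta$ **regular** if the model is non-explosive, or purely explosive, or mixed with

**(G)** $p_0(z)=z^k$, and $\beta_i\beta_{i+j}=0$ for all $i\ge0$ and $1\le j\le k$.

**Remark 2.1** The gap requirement in (G) holds if $p_1$ is a polynomial in $z^r$ with $r>k$. Thus $X_t=4X_{t-2}+\xi_t$ is regular when fitted with two or three lags. It is not regular when fitted with four, because $\beta_0\beta_2\neq0$. In general it is enough to check (G) for $i\le n^2$, since $(\beta_i\beta_{i+j})_{i\ge1}$ satisfies a linear recurrence of order at most $n^2$.

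Throughout, $g$ and $b$ are positive non-decreasing functions on $(0,\infty)$ such that $b(x)/x$ and $w(x)=g(x)/b(x)$ are non-increasing. Each of $g,b,w$ then changes by a bounded factor when its argument does. Our conditions are

**(A1)** $\sigma_t^2=O(g(\lambda_t))$;

**(A2)** $\displaystyle\int_1^\infty\frac{g(x)}{x\,b(x)}\,dx<\infty$;

**(A3)** $\lambda_t\to\infty$.

The rate we are interested in is
$$|\hat\theta_t-\theta|^2=o\big(b(\lambda_t)/\lambda_t\big).\tag{2.4}$$
For $b(x)=x$ this is strong consistency. Note that $b(x)=O(x)$ at infinity, and that (A2) implies $w(x)\to0$ and $b(x)\to\infty$.

***Convention.***

- Relations between random variables hold almost surely.
- Positive constants $c,C$, and those in $O(\cdot)$, may depend on the model and on the sample path, but not on time. We write $\asymp$ when $O(\cdot)$ holds in both directions.
- $\varrho$ denotes a number in $(0,1)$, which may be increased from line to line.
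- A sequence is *subexponential* if it is $O(e^{\epsilon t})$ for each $\epsilon>0$.

## 3 Convergence and rate of convergence

The first two lemmas hold for every $\theta$. Denote the set of times of large innovations by
$$\mathcal T_\epsilon=\{t:\ \xi_t^2>\epsilon\lambda_t\}.$$

**Lemma 3.1** *Suppose that (A1) and (A2) hold. Then*
$$Q_{t-m}=O(\lambda_t).\tag{3.1}$$
*If (A3) also holds, then*
$$\sum_{t:\lambda_t\le q}\min(1,\xi_t^2/\lambda_t)=O(\log q)\qquad(q\to\infty),\tag{3.2}$$
*and, as $t\to\infty$ along $\mathcal T_\epsilon$ with $\epsilon>0$ and $i$ fixed,*
$$\xi_{t+i}^2=o(b(\lambda_{t+i}))\ \ (i\ge1),\qquad\xi_{t+i}^2=o(\lambda_{t+i})\ \ (i\ne0),\qquad Q_{t-1}=O(\lambda_t).\tag{3.3}$$

**Proof.** For (3.1) we may assume that $Q_t\to\infty$. The matrix $\sum_{s\le t}\zeta_s\zeta_s^T$ has diagonal entries $Q_{t-i}-1$. By Lemma 6.3, its $(i,l)$ entry with $i<l$ is $o(Q_{t-l}+\lambda_t)$. Hence, for large $t$ and all unit vectors $v$,
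$$\sum_{s\le t}(v^T\zeta_s)^2\ge\tfrac12Q_{t-m}-\lambda_t.$$
By (2.2), the left side is at most $Cv^TI_tv$. Minimising over $v$ gives (3.1).

Consider the times with $q\le\lambda_t<2q$. By (3.1), all but the last $m$ of them contribute $O(q)$ to $\sum\xi_t^2$. So each such range contributes $O(1)$ to the sum in (3.2), which proves (3.2).

By (3.2) and Lemma 6.2, $\sum_{t\in\mathcal T_\epsilon}w(\lambda_t)<\infty$. For $i\ge1$, the event $\{t\in\mathcal T_\epsilon\}$ is in $\mathcal F_{t+i-1}$, and $\sigma_{t+i}^2/b(\lambda_{t+i})\le Cw(\lambda_t)$. Lemma 6.1(a) therefore gives
$$\sum_{t\in\mathcal T_\epsilon}\xi_{t+i}^2/b(\lambda_{t+i})<\infty.$$
This proves the first relation in (3.3), and the second for $i\ge1$.

Let $i<0$. If $t+i\in\mathcal T_{\epsilon'}$ for infinitely many $t\in\mathcal T_\epsilon$, then the case just proved gives $\xi_t^2=o(\lambda_t)$ along these $t$, which is impossible. The third relation follows from the second and (3.1). ∎

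**Lemma 3.2** *Suppose that (A1)–(A3) hold. Then*
$$V_t\le\sum_{s=1}^t\ell_s\xi_s^2+o(b(\lambda_t)).$$

**Proof.** Put $c_t=x_t^T\Delta_{t-1}$ and $E_t=\sum_{s=1}^t(1-\ell_s)c_s^2$. Expanding $V_t$ by means of (1.2), we obtain
$$V_t+E_t=V_0+2\sum_{s=1}^t(1-\ell_s)c_s\xi_s+\sum_{s=1}^t\ell_s\xi_s^2.$$
Also,
$$\sum_{t:\,q\le\lambda_t<2q}\frac{(1-\ell_t)^2c_t^2\sigma_t^2}{(E_t+b(\lambda_t))^2}\le Cg(2q)\int_0^\infty\frac{du}{(u+b(q))^2}\le Cw(q).$$
By (A2), these bounds are summable over $q=2^j\lambda_0$. Lemma 6.1(b) shows that the martingale term is $o(E_t+b(\lambda_t))$, and the result follows. ∎

The usual bound on $\sum\ell_s$ is $\log\det I_t+O(1)$. The next lemma shows that, in a non-explosive model, the terms exceeding a given level are controlled by $\log Q_t$ instead.

**Lemma 3.3** *Suppose that the model is non-explosive. Then for all $v\in\mathbb R^m$, all integers $L,t\ge1$ and all $\eta\in(0,1]$,*
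$$(v^Tx_t)^2\le\frac CL\,v^TI_{t-1}v+CL^{2m}|v|^2\max_{1\le i\le mL}\xi_{t-i}^2,\tag{3.4}$$
$$\sum_{s=1}^t\ell_s\mathbf 1\{\ell_s>\eta\}\le C\log(2Q_{t-1}/\eta),\tag{3.5}$$
*where $C$ does not depend on $v,L,t,\eta$.*

**Proof.** Let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote norms of coefficient sequences. The polynomials $a_i(z)=L^{-1}\sum_{j=1}^L(\rho_iz)^j$ satisfy $\|a_i\|_1\le1$ and $\|a_i\|_2\le L^{-1/2}$. The quotient $(1-a_i(z))/(1-\rho_iz)$ is a polynomial of degree less than $L$, with $\|\cdot\|_1\le L$.

Put $\pi=1-\prod_i(1-a_i)$. Then $1=\pi+\chi\phi$, where $\pi$ and $\chi$ are real polynomials and, by Young's inequality,
$$\pi(0)=0,\qquad\|\pi\|_2\le2^mL^{-1/2},\qquad\|\chi\|_1\le L^m,\qquad\deg\chi\le m(L-1).$$
By (2.2), $x_t=\pi(B)x_t+\chi(B)\zeta_t$. The Cauchy–Schwarz inequality now gives (3.4).

Fix $t$ and put $N=L^{2m+1}Q_{t-1}$. By (3.4), $x_s^T(I_{s-1}+N\mathbf I)^{-1}x_s\le C/L$ for $s\le t$. The sequence $\Psi_s=\log\det(\mathbf I+NI_s^{-1})$ is non-negative and non-increasing, and
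$$\Psi_{s-1}-\Psi_s=-\log(1-\ell_s)-\log\big(1+x_s^T(I_{s-1}+N\mathbf I)^{-1}x_s\big)\ge\ell_s-C/L.$$
With $L=\lceil2C/\eta\rceil$, the sum in (3.5) is at most $2\Psi_0\le2m\log(1+N/\lambda_0)$. ∎

**Theorem 3.4** *Suppose that the model is non-explosive and (A1)–(A3) hold. Then*
$$V_t=o(b(\lambda_t+Q_t)),\tag{3.6}$$
*and (2.4) holds.*

**Proof.** *Step 1.* For $\ell_s>0$, define the predictable variable $\nu_s=\lambda_s+Q_{s-1}+\ell_s^{-1/2}$. By (3.5), $\sum_{s:\nu_s\le q}\ell_s=O(\log q)$. Since $\sigma_s^2/b(\nu_s)\le Cw(\nu_s)$, Lemmas 6.2 and 6.1(a) give
$$\sum_s\ell_s\xi_s^2/b(\nu_s)<\infty.$$
If $\ell_s\ge Q_s^{-2}$, then $\nu_s\le2(\lambda_s+Q_s)$. The other terms satisfy $\sum\ell_s\xi_s^2\le\sum\xi_s^2Q_s^{-2}<\infty$. Therefore $\sum_s\ell_s\xi_s^2/b(\lambda_s+Q_s)<\infty$. Kronecker's lemma and Lemma 3.2 give (3.6).

If none of $t-m+1,\dots,t$ is in $\mathcal T_1$, then $Q_t=O(\lambda_t)$ by (3.1). So (2.4) holds along these times. It remains to treat the times $t+j$, where $t\in\mathcal T_1$ and $0\le j<m$ is fixed.

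*Step 2.* We have
$$M_{t+j}=M_{t-1}+x_t\xi_t+\sum_{i=1}^jx_{t+i}\xi_{t+i}.$$
Put $\delta=\max_{1\le i\le j}|\xi_{t+i}|$, with $\delta=0$ if $j=0$. By (3.3) and (3.6), both $\delta^2$ and $V_{t-1}$ are $o(b(\lambda_{t+j}))$. So we only need to bound $I_{t+j}^{-1}x_t\xi_t$, and we may assume that $|\xi_t|>\delta$.

Let $\bar\ell_t=\max_{0\le i<m}\|A^ix_t\|_{I_t}^2$, which is predictable. By (2.2) and the Cayley–Hamilton theorem, $A^ix_t$ is a fixed linear combination of $x_t,\dots,x_{t-m+1}$, up to an error $O(|\zeta_t|)$. Hence
$$\bar\ell_t\le C\big(\ell_t+\dots+\ell_{t-m+1}+|\zeta_t|^2/\lambda_t\big).$$
In particular, $\bar\ell_t$ is bounded on $\mathcal T_1$.

Integrating (3.5) over $\eta$ and using (3.1), we get $\sum_{t:\lambda_t\le q}\ell_t^2=O(\log q)$. Together with (3.2), this gives
$$\sum_{t:\lambda_t\le q}\ell_t\min(1,\bar\ell_t)=O(\log q).$$
By Lemmas 6.2 and 6.1(a),
$$\ell_t\bar\ell_t\xi_t^2=o(b(\lambda_t))\quad\text{along }\mathcal T_1.\tag{3.7}$$

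Now put
$$f_i=A^{i-1}e_1,\qquad\Gamma=I_t+\xi_t^2\sum_{i=1}^jf_if_i^T,\qquad d=\Gamma^{-1}x_t\xi_t.$$
For $1\le i\le j$ we have $x_{t+i}=\xi_tf_i+r_i$, where $r_i=A^ix_t+\sum_{l=1}^{i-1}\xi_{t+l}f_{i-l}$.

Let $H$ be either $\Gamma$ or $I_{t+j}$. In the first case $\|\xi_tf_i\|_H\le1$, and in the second $\|x_{t+i}\|_H\le1$. Since $r_i$ involves only $f_1,\dots,f_{i-1}$, induction on $i$ gives in both cases
$$\|\xi_tf_i\|_H+\|x_{t+i}\|_H\le C,\qquad\|r_i\|_H\le\bar\ell_t^{1/2}+C\delta/|\xi_t|.$$
In particular, $I_{t+j}\le C\Gamma$. Moreover $d^T\Gamma d\le\ell_t\xi_t^2$, and
$$I_{t+j}d-x_t\xi_t=\sum_{i=1}^j\big(x_{t+i}r_i^T+\xi_tr_if_i^T\big)d.$$
Therefore, by (3.7),
$$\|I_{t+j}d-x_t\xi_t\|_{I_{t+j}}^2\le C(\ell_t\bar\ell_t\xi_t^2+\delta^2)=o(b(\lambda_{t+j})).$$
It remains to show that $|d|^2=o(b(\lambda_{t+j})/\lambda_{t+j})$.

*Step 3.* For $\mathcal J\subset\{1,\dots,j\}$, let the columns of $R$ be an orthonormal basis of $\{f_i:i\in\mathcal J\}^\perp$. Call $P_{\mathcal J,t}=R(R^TI_tR)^{-1}R^T$ the inverse of $I_t$ on this subspace.

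By the Sherman–Morrison formula, $(H+aff^T)^{-1}$ with $a\ge0$ is a convex combination of $H^{-1}$ and the inverse of $H$ on $f^\perp$. Applying this successively to $f_1,\dots,f_j$, we obtain a convex combination
$$\Gamma^{-1}=\sum_{\mathcal J}\omega_{\mathcal J}P_{\mathcal J,t}.$$

Fix $\mathcal J$, and write $P_t=P_{\mathcal J,t}$ and $\mu_t=1/\lambda_{\max}(P_t)$. These are predictable, and $\mu_t\ge\lambda_t$ is non-decreasing. By (2.1), applied in the subspace,
$$|P_tx_t|^2\le\min\{1/\mu_t,\ \operatorname{tr}P_{t-1}-\operatorname{tr}P_t\}.$$
So the sum of $\mu_t|P_tx_t|^2$ over the times with $q\le\mu_t<2q$ is at most $1+2m$. Lemmas 6.2 and 6.1(a) give
$$|P_tx_t\xi_t|^2=o(b(\mu_t)/\mu_t).$$

Finally, $\omega_{\mathcal J}\le1$ and $\omega_{\mathcal J}/\mu_t\le\lambda_{\max}(\Gamma^{-1})\le C/\lambda_{t+j}$. Use the first bound if $\mu_t\ge\lambda_{t+j}$, and both bounds otherwise. In either case
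$$\omega_{\mathcal J}^2\,b(\mu_t)/\mu_t\le Cb(\lambda_{t+j})/\lambda_{t+j}.$$
This gives the required estimate of $d$. ∎

**Remark 3.5** Fit two lags to a random walk with $X_0=1/2$, whose steps are independent random signs at a sparse infinite set of times and zero otherwise. Then $\lambda_{\max}(I_t)\ge t/4$, while $\lambda_t\asymp Q_t$ can diverge arbitrarily slowly. Condition (P1), condition (1.3) and the logarithmic condition of Lai and Wei all fail, but Theorem 3.4 applies.

## 4 Models with explosive roots

For a root $\rho$, put
$$W_t^\rho=\frac{\phi(B)}{1-\rho B}X_t,\qquad S_t^\rho=1+\sum_{s<t}|W_s^\rho|^2.$$
Then $W_t^\rho=\rho W_{t-1}^\rho+\xi_t$. Also $W_{t-1}^\rho=v_\rho^Tx_t$, where $v_\rho^TA=\rho v_\rho^T$ and $v_\rho^Te_1=1$. In particular, $\lambda_t=O(S_t^\rho)$.

**Lemma 4.1** *Suppose that (A1)–(A3) hold and $\rho$ is a root.*

*(a) If $|\rho|>1$, then $\rho^{-t}W_t^\rho$ has a finite non-zero limit, and so $\xi_t=o(|\rho|^t)$.*

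*(b) If $|\rho|\le1$, then $\xi_t$ and $\lambda_t$ are subexponential.*

**Proof.** We omit the index $\rho$.

(a) By Lemma 6.3, $\sum_{s\le t}W_{s-1}\xi_s=o(S_t)$. Hence $S_{t+1}\ge(|\rho|^2-o(1))S_t$, and $|W_{t-1}|^2\ge cS_t$ eventually. Omitting finitely many terms, we get
$$\sum\sigma_t^2/|W_{t-1}|^2\le C\sum w(S_t)<\infty.$$
By Lemma 6.1, both $\sum\xi_t/W_{t-1}$ and $\sum|\xi_t/W_{t-1}|^2$ converge. So the product, over large $t$, of the ratios $W_t/(\rho W_{t-1})=1+\xi_t/(\rho W_{t-1})$ has a finite non-zero limit.

(b) Fix $\epsilon>0$ and put $\Upsilon_t=|W_t|^2+\epsilon S_{t+1}$. Since $\sigma_t^2=o(S_t)$, eventually
$$E\{\Upsilon_t\mid\mathcal F_{t-1}\}\le(1+\epsilon)(|W_{t-1}|^2+\sigma_t^2)+\epsilon S_t\le(1+\epsilon)\Upsilon_{t-1}.$$
By Lemma 6.1(c), $\Upsilon_t=O((1+\epsilon)^t)$. ∎

In the mixed case put
$$Y_t=\phi_1(B)X_t,\qquad y_t=(Y_{t-1},\dots,Y_{t-k})^T.$$
Since $\phi_0(B)Y_t=\xi_t$, this is a non-explosive AR($k$) process. For a sequence $f$ which vanishes in the far past, write $\tilde f_t=\sum_{i\ge0}\beta_if_{t-i}$. Define
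$$\tilde I_t=\sum_{s\le t}\tilde y_s\tilde y_s^T,\qquad\tilde M_t=\sum_{s\le t}\tilde y_s\tilde\xi_s,\qquad K_{il}=\delta_{il}-\sum_{r=0}^{\min(i,l)}\beta_{i-r}\beta_{l-r}\quad(i,l\ge0).$$
Direct expansion shows that, for any two such sequences,
$$\sum_{s\le t}\tilde f_s\tilde h_s=\sum_{s\le t}f_sh_s-\sum_{i,l\ge0}f_{t-i}K_{il}h_{t-l}.\tag{4.1}$$
The next lemma says that estimating the explosive part amounts to passing the remaining data through the filter $\beta(B)$.

**Lemma 4.2** *Suppose that the model is mixed and (A1)–(A3) hold. Then $|K_{il}|\le C\varrho^{i+l}$ and, for large $t$,*
$$\lambda_{\min}(\tilde I_t)\asymp\lambda_t,\qquad|\Delta_t|+\lambda_t^{-1}\asymp|\tilde I_t^{-1}\tilde M_t|+\lambda_t^{-1}.$$

**Proof.** Put $U_t=\phi_0(B)X_t$ and $u_t=(U_{t-1},\dots,U_{t-n})^T$. As $p_0$ and $p_1$ are coprime, $x_t\mapsto(y_t,u_t)$ is an invertible linear map. We work in these coordinates, which changes $|\Delta_t|$ and $\lambda_t$ by bounded factors, and we denote blocks by superscripts.

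By Lemma 4.1(b), $\xi_t$ is subexponential, and hence so is $y_t$. Since $u_{t+1}=A_1u_t+e_1\xi_t$, the limit $Z=\lim A_1^{-t}u_t$ exists and $u_t-A_1^tZ$ is subexponential.

Write $Z=h(A_1)e_1$ with a polynomial $h$. Applying the left eigenvectors of $A_1$ gives $h(\rho)=\lim\rho^{-t}W_{t-1}^\rho\ne0$ for each root $\rho$ of $p_1$. So $Z$ is cyclic for $A_1$, and
$$F=\sum_{i\ge0}(A_1^{-i}Z)(A_1^{-i}Z)^T$$
is positive definite. For every subexponential sequence $f$ vanishing in the far past,
$$A_1^{-t}I_t^{uu}(A_1^{-t})^T=F+O(\varrho^t),\qquad A_1^{-t}\sum_{s\le t}u_sf_s=\sum_{i\ge0}A_1^{-i}Zf_{t-i}+O(\varrho^t).\tag{4.2}$$

The matrix with entries $(A_1^{-i}Z)^TF^{-1}A_1^{-l}Z$ is an orthogonal projection in the space of square summable sequences. Identify a sequence with its power series $a(z)$. The kernel of the projection is given by $a(A_1^{-1})Z=0$. As $Z$ is cyclic, this means that $a$ vanishes at the zeros of $\phi_1$, with multiplicities. Thus the kernel is the range of multiplication by $\beta$. This multiplication is an isometry, because $|\beta|=1$ on the unit circle. Consequently
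$$(A_1^{-i}Z)^TF^{-1}A_1^{-l}Z=K_{il},$$
which proves the bound on $K_{il}$.

By (4.1) and (4.2),
$$\Sigma_t:=I_t^{yy}-I_t^{yu}(I_t^{uu})^{-1}I_t^{uy}=\tilde I_t+O(1),\qquad M_t^y-I_t^{yu}(I_t^{uu})^{-1}M_t^u=\tilde M_t+O(1).$$
Also, $(I_t^{uu})^{-1}$, $(I_t^{uu})^{-1}I_t^{uy}$ and $(I_t^{uu})^{-1}M_t^u$ are $O(\varrho^t)$. Block inversion gives
$$I_t^{-1}=\operatorname{diag}(\Sigma_t^{-1},0)+O(\varrho^t),\qquad\Delta_t^y=\Sigma_t^{-1}(\tilde M_t+O(1)),\qquad\Delta_t^u=O(\varrho^t).$$
Since $\lambda_t$ diverges and is subexponential, we obtain $\lambda_{\min}(\tilde I_t)\asymp\lambda_t$ and $\Sigma_t^{-1}=(\mathbf I+O(\lambda_t^{-1}))\tilde I_t^{-1}$. The last assertion follows. ∎

**Theorem 4.3** *Suppose that $\theta$ is regular and (A1)–(A3) hold. Then (2.4) holds.*

**Proof.** The non-explosive case is Theorem 3.4.

*The purely explosive case.* Let $\rho_*>1$ be the smallest modulus of a root. By Lemma 4.1(a) and (2.2), $A^{-t}x_t=O(t^m)$. So $A^{-t}x_t=G_te_1$, where $G_t=O(t^m)$ is a polynomial in $A$. The eigenvalues $\rho^{-t}W_{t-1}^\rho$ of $G_t$ have non-zero limits. Hence $(A^tG_t)^{-1}=O(t^C\rho_*^{-t})$.

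The vectors $A^{-i}e_1$, $0\le i<m$, form a basis, and
$$A^tG_tA^{-i}e_1=A^{-i}x_t=x_{t-i}+O(|\zeta_t|).$$
It follows that $\lambda_t+|\zeta_t|^2\ge ct^{-C}\rho_*^{2t}$. By (3.1), the left side is $O(\lambda_{t+m})$. Thus $\lambda_t$ grows at least geometrically, and $\sum w(\lambda_t)<\infty$. Lemma 6.1(a) and Kronecker's lemma give $Q_t=o(b(\lambda_t))$. Now (2.4) follows from Lemma 3.2.

*The case (G).* Here $Y_t=\xi_t$, so $\lambda_t=O(Q_{t-k})$. Put $D(x)=(xb(x))^{1/2}$. Uniformly in $d\ge1$,
$$\sum_{s\ge1}\frac{\xi_{s-d}^2\sigma_s^2}{D^2(Q_{s-d}+\lambda_s)}\le C\sum_{s\ge1}\xi_{s-d}^2\frac{w(Q_{s-d})}{Q_{s-d}}\le C\int_1^\infty\frac{w(x)}x\,dx.$$
Multiply by $\varrho^d$, sum over $d$, and apply Lemma 6.1(a). This gives a sequence $\epsilon_s\to0$ such that
$$|\xi_{s-d}\xi_s|\le\epsilon_s\varrho^{-d/2}D(Q_{s-d}+\lambda_s)\qquad(s,d\ge1).$$

Let $0\le j\le k$, and apply (4.1) to $N_t^j=\sum_{s\le t}\tilde\xi_{s-j}\tilde\xi_s$. In the double sum, a product $\xi_{s-d}\xi_s$ with $d\ge1$ occurs only if $s-d\le t-j$, and its coefficient is $O(\varrho^{d+2(t-s)})$. Hence
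$$N_t^j=\sum_{s\le t}\xi_{s-j}\xi_s-\sum_{i\ge0}K_{i,i+j}\xi_{t-j-i}^2+o(D(Q_{t-j})).$$
We have $K_{ii}\le1-\beta_0^2$. For $1\le j\le k$, condition (G) gives $K_{i,i+j}=0$. Using Lemma 6.3, we conclude that
$$N_t^0\ge(\beta_0^2-o(1))Q_t,\qquad N_t^j=o(D(Q_{t-j}))\quad(1\le j\le k).$$

The $(i,l)$ entry of $\tilde I_t$ with $i\le l$ is $N_{t-i}^{l-i}$. So, when each row of $\tilde I_t$ is divided by its diagonal entry, the resulting matrix tends to $\mathbf I$. The $j$-th entry of $\tilde M_t$ is $N_t^j$. Therefore
$$|\tilde I_t^{-1}\tilde M_t|^2=o\Big(\max_{1\le j\le k}\frac{b(Q_{t-j})}{Q_{t-j}}\Big)=o\Big(\frac{b(\lambda_t)}{\lambda_t}\Big).$$
Lemma 4.2 completes the proof. ∎

We now turn to general mixed models. Put $J_t=\mathbf I+\sum_{s\le t}y_sy_s^T$. Call a sequence of times $t\to\infty$ *calm* if $\xi_{t-i}^2/\lambda_{t-i}\to0$ along it for each fixed $i\ge0$.

**Lemma 4.4** *Suppose that the model is mixed and (A1)–(A3) hold. Along any calm sequence,*
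$$\|y_{t-i}\|_{J_t}\to0\ \ (i\ge-1\text{ fixed}),\qquad(1-o(1))J_t\le\tilde I_t\le J_t,\qquad\|\tilde M_t\|_{J_t}^2=o(\lambda_t).$$

**Proof.** Let $\mu_t=\lambda_{\min}(J_t)$. Since $\lambda_t=O(\mu_t)$, Section 3 applies to $Y$. The first assertion follows from (3.4), on letting first $t$ and then $L$ tend to infinity.

As $\|y_{t-i}\|_{J_t}\le1$ for $i\ge0$, we get $\sum_{i\ge0}\varrho^i\|y_{t-i}\|_{J_t}\to0$. The second assertion now follows from (4.1). By Lemma 4.2, it implies that $\mu_t\asymp\lambda_t$ along the sequence.

Also $Q_t=O(\lambda_t)$ along the sequence, by (3.1). So (4.1) and (3.6) give
$$\|\tilde M_t\|_{J_t}\le\Big\|\sum_{s\le t}y_s\xi_s\Big\|_{J_t}+o(Q_t^{1/2})=o(\lambda_t^{1/2}).\qquad∎$$

The response of $\tilde y$ to a single unit innovation is
$$h_j=\sum_{l=0}^{j-1}\beta_lA_0^{j-1-l}e_1,\qquad h_0=0.$$

**Lemma 4.5** *Suppose that the model is mixed and (A1)–(A3) hold. Consider a path on which $\hat\theta_t\to\theta$, and let $\mathcal T$ be an infinite subset of some $\mathcal T_\epsilon$. Put $H_t=J_{t-1}+\xi_t^2\mathbf I$ and*
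$$\mathcal N=\{a\in\mathbb R^k:\ \|\xi_ta\|_{H_t}\to0\text{ along }\mathcal T\}.$$
*Then $\mathcal N$ is a proper $A_0$-invariant subspace which contains $\beta_jh_j$ for every $j$.*

**Proof.** All limits are taken along $\mathcal T$. By (3.3), the times $t-1$ are calm and $Q_{t-1}=O(\xi_t^2)$. By (2.3), (3.3) and induction, $\lambda_{t+i}=O(\xi_t^2)$ for each fixed $i$. Hence $\xi_{t+i}=o(|\xi_t|)$ for $i\ne0$.

Lemmas 4.2 and 4.4 give $\lambda_{\min}(H_t)=O(\xi_t^2)$, so $\mathcal N\ne\mathbb R^k$. Since $A_0y_s=y_{s+1}-e_1\xi_s$ and $\|y_t\|_{H_t}\to0$, we have $A_0H_tA_0^T\le CH_t$. Equivalently, $\|A_0a\|_{H_t}\le C\|a\|_{H_t}$ for all $a$. So $\mathcal N$ is invariant.

For fixed $i\le0$ we know that $\|y_{t+i}\|_{H_t}\to0$. The recursion $\phi_0(B)y_s=(\xi_{s-1},\dots,\xi_{s-k})^T$ then gives, by induction,
$$\|y_{t+i}-\xi_tA_0^{i-1}e_1\|_{H_t}\to0\qquad(i\ge1).$$
In the far past we have the uniform bounds $\|y_s\|_{H_t}\le1$ and $|\xi_s|\le C|\xi_t|$. So, applying the filter, for each $i\ge0$,
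$$\|\tilde y_{t+i}-\xi_th_i\|_{H_t}\to0,\qquad\tilde\xi_{t+i}=(\beta_i+o(1))\xi_t.$$

Fix $j$, and put $a_j=\sum_{i=0}^j\beta_ih_i$ and $H=\tilde I_{t+j}+\xi_t^2\mathbf I$. By the last display and Lemma 4.4,
$$cH_t\le H\le CH_t,\qquad\tilde M_{t+j}=\xi_t^2a_j+r,\qquad\|r\|_H=o(|\xi_t|).$$
Since $H^{-1}\tilde I_{t+j}$ is a contraction and $\|a_j\|_H\le|a_j|/|\xi_t|$,
$$\|\xi_ta_j\|_H^2=a_j^TH^{-1}(\tilde M_{t+j}-r)\le|a_j|\,|\tilde I_{t+j}^{-1}\tilde M_{t+j}|+o(1).$$
The right side tends to zero by Lemma 4.2. So every $a_j$ is in $\mathcal N$, and hence so is every $\beta_jh_j$. ∎

Let $j_*$ be the smallest $j\ge1$ with $\beta_j\ne0$. Then $h_{j_*}=\beta_0A_0^{j_*-1}e_1$. Thus, in the setting of Lemma 4.5,
$$A_0^{j_*-1}e_1\in\mathcal N.\tag{4.3}$$

**Theorem 4.6** *Suppose that (A1)–(A3) hold. For every $\theta$, we have $\hat\theta_t\to\theta$ on the set $\{\xi_t^2/\lambda_t\to0\}$. If the model is mixed and $\theta^{(m)}\ne0$, then almost surely*
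$$\{\hat\theta_t\to\theta\}=\{\xi_t^2/\lambda_t\to0\}.$$

**Proof.** By Theorem 4.3, only mixed models need to be considered. If $\xi_t^2/\lambda_t\to0$, the whole sequence of times is calm, and Lemmas 4.2 and 4.4 give $\Delta_t\to0$.

Conversely, suppose that $\Delta_t\to0$ and some $\mathcal T_\epsilon$ is infinite. If $\theta^{(m)}\ne0$, then $A_0$ is invertible and the vector in (4.3) is cyclic. A cyclic vector cannot belong to a proper invariant subspace, so this contradicts Lemma 4.5. ∎

**Remark 4.7** In particular, for bounded innovations minimal excitation implies strong consistency for every $\theta$.

## 5 Special models and examples

### 5.1 Independent innovations with unit variances

**Theorem 5.1** *There is a sequence of independent symmetric random variables $\xi_t$ with $E\xi_t^2=1$ which has the following property. For every $m$, every $\theta$ that is not regular, and all starting values,*
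$$P(\lambda_t\to\infty)=1\qquad\text{and}\qquad P(\hat\theta_t\to\theta)=0.$$

**Proof.** We define blocks $(T_{j-1},T_j]$ and numbers $a_t$ recursively, starting from $T_0=0$. Given the first $j-1$ blocks, put
$$L_j=\Big(1+\sum_{s=1}^{T_{j-1}}a_s\Big)^2.$$
In block $j$ let $a_t=(tL_j)^{1/2}$, and choose $T_j$ so that the sum of $a_t^{-2}$ over the block is at least $1$. Let the $\xi_t$ be independent, with
$$P(\xi_t=a_t)=P(\xi_t=-a_t)=\tfrac12a_t^{-2},\qquad P(\xi_t=0)=1-a_t^{-2}.$$

Each block contains a non-zero innovation with probability at least $1-e^{-1}$. So infinitely many blocks do, and $Q_t\to\infty$. Conditions (A1) and (A2) hold with $g=1$ and $b(x)=x$, and (3.1) gives (A3).

Let $\mathcal T$ consist of the first time with $\xi_t\ne0$ in each such block. If $t\in\mathcal T$ is in block $j$ and $\rho$ is a root of $p_0$, then $|W_s^\rho|^2\le CL_j$ for all $s<t$. Hence
$$S_t^\rho=O(tL_j)=O(\xi_t^2)\quad\text{along }\mathcal T.\tag{5.1}$$
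In particular, $\mathcal T\subset\mathcal T_\epsilon$ for some $\epsilon>0$. Suppose that $\hat\theta_t\to\theta$, and apply Lemma 4.5.

If $p_0$ has a root $\rho\ne0$, let $v$ be the corresponding left eigenvector of $A_0$ with $v^Te_1=1$. Then $v^Ty_s=W_{s-1}^\rho$, and (5.1) gives $\bar v^TH_tv=O(\xi_t^2)$. By the Cauchy–Schwarz inequality, $v^Ta=0$ for all $a\in\mathcal N$. This contradicts (4.3), because $v^TA_0^{j_*-1}e_1=\rho^{j_*-1}\ne0$.

If $p_0(z)=z^k$, then $Y_t=\xi_t$ and $H_t\le C\xi_t^2\mathbf I$, so $\mathcal N=\{0\}$. Now $h_j=(\beta_{j-1},\dots,\beta_{j-k})^T$, with $\beta_i=0$ for $i<0$. The equalities $\beta_jh_j=0$ are therefore exactly the gap requirement in (G). This is a contradiction, since $\theta$ is not regular. ∎

**Corollary 5.2** *For a given $\theta$, the following are equivalent.*

*(i) $\theta$ is regular.*

*(ii) Whenever $\kappa_t\to\infty$, $\kappa_t=O(\lambda_t)$ and (P2) holds, we have $\kappa_t^{1-\delta}|\hat\theta_t-\theta|^2\to0$ for all $\delta\in(\epsilon^0,1]$.*

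*(iii) Whenever $\lambda_t\to\infty$ and $\sigma_t^2\le1$ for all $t$, we have $\hat\theta_t\to\theta$.*

**Proof.** Theorem 4.3 with $g(x)=x^{\epsilon^0}$ and $b(x)=x^\delta$ shows that (i) implies (ii). Taking $\kappa_t=\lambda_t$, $\epsilon^0=0$ and $\delta=1$ in (ii) gives (iii). By Theorem 5.1, (iii) implies (i). ∎

### 5.2 A lower bound for the rate

**Theorem 5.3** *Let $g$ and $b$ be as in Section 2, and suppose that the integral in (A2) diverges. For every $\theta$ and all starting values, there are conditionally symmetric innovations satisfying (A1) and (A3) such that, almost surely,*
$$|\hat\theta_t-\theta|^2\ge b(\lambda_t)/\lambda_t\quad\text{infinitely often}.$$

**Proof.** Put
$$\alpha_t=\min\{1,\ \lambda_tw(\lambda_t)|I_t^{-1}x_t|^2\}.$$
Given $\mathcal F_{t-1}$, let $\xi_t^2=g(\lambda_t)/\alpha_t$ with probability $\alpha_t$, and $\xi_t^2=1$ otherwise. Give $\xi_t$ an independent random sign. Then $\sigma_t^2\le g(\lambda_t)+1$, so (A1) holds.

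We also have $Q_t\ge ct$. On the set where $\lambda_t$ is bounded, $\sigma_t^2$ is bounded too. The proof of (3.1), with $g=1$ and $b(x)=x$, applies on this set because Lemma 6.1 is local. It gives $t=O(\lambda_t)$ there, so the set is null and (A3) holds.

The vector $\Delta_t-I_t^{-1}x_t\xi_t$ is predictable. So, for at least one of the two signs, $|\Delta_t|\ge|I_t^{-1}x_t\xi_t|$. It follows that
$$P\{|\Delta_t|^2\ge b(\lambda_t)/\lambda_t\mid\mathcal F_{t-1}\}\ge\alpha_t/2.$$
By Lemma 6.1(a), it is enough to show that $\sum\alpha_t=\infty$.

Suppose that $\sum\alpha_t<\infty$. Then $\alpha_t<1$ and $|\xi_t|=1$ eventually. By (2.3), $I_t\le CI_{t-1}$, and so $1-\ell_t\ge c$. Let $\tau_t=\operatorname{tr}I_t^{-1}$, which decreases to zero. For $s\in[\tau_t,\tau_{t-1}]$ we have $1/s\le\lambda_t\le C/s$. Hence, by (2.1), eventually
$$\alpha_t\ge c\lambda_tw(\lambda_t)(\tau_{t-1}-\tau_t)\ge c\int_{\tau_t}^{\tau_{t-1}}w(C/s)\,\frac{ds}s.$$
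The sum of these integrals diverges, which is a contradiction. ∎

**Remark 5.4** For regular $\theta$, Theorems 4.3 and 5.3 match. With $b(x)=x$, they show that the power in (P2) can be replaced by $g$ exactly when $\int_1^\infty g(x)x^{-2}dx<\infty$. Thus $\sigma_t^2=O(\lambda_t/\log^{1+\delta}\lambda_t)$ guarantees consistency for $\delta>0$, but not for $\delta=0$. Similarly, bounded variances guarantee $|\hat\theta_t-\theta|^2=o(\lambda_t^{-1}\log^{1+\delta}\lambda_t)$ for $\delta>0$, but not for $\delta=0$.

### 5.3 The moment condition of Lai and Wei

**Corollary 5.5** *Let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing, and consider the condition*
$$\liminf_t\sigma_t^2>0,\qquad\sup_tE\{\xi_t^2\psi(\xi_t^2)\mid\mathcal F_{t-1}\}<\infty.\tag{5.2}$$

*(a) If $\sum_t1/(t\psi(t))<\infty$, then (5.2) implies $\hat\theta_t\to\theta$ for every $\theta$.*

*(b) If the series diverges, there are independent symmetric innovations satisfying (5.2) such that $P(\hat\theta_t\to\theta)=0$ whenever $\theta^{(m)}\ne0$ and there are roots both strictly inside and strictly outside the unit circle.*

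**Proof.** In both parts the conditional variances are bounded, so we take $g=1$ and $b(x)=x$.

(a) Since $\psi\to\infty$, there is an integer $N$, depending on the path, such that $E\{\min(\xi_t^2,N)\mid\mathcal F_{t-1}\}\ge c$ eventually. Lemma 6.1(b) gives $Q_t\ge ct$, and (3.1) gives $\lambda_t\ge ct$. Moreover,
$$\sum_tP\{\xi_t^2>\epsilon t\mid\mathcal F_{t-1}\}\le C\sum_t\frac1{\epsilon t\,\psi(\epsilon t)}<\infty$$
for each $\epsilon>0$. So $\xi_t^2=o(\lambda_t)$, and Theorem 4.6 applies.

(b) Let $\xi_t^2=t$ with probability $\alpha_t=1/(t\psi(t))$, and $\xi_t^2=1$ otherwise, with independent random signs. Then (5.2) holds, and (A3) follows from (3.1). Also $EQ_{t-1}\le C_0t$ with a non-random $C_0$.

For an integer $N$, consider the ratio
$$\sum_{t=1}^T\alpha_t\mathbf 1\{Q_{t-1}>Nt\}\Big/\sum_{t=1}^T\alpha_t.$$
Its expectation is at most $C_0/N$. It tends to $1$ on the set where $\sum_t\alpha_t\mathbf 1\{Q_{t-1}\le Nt\}<\infty$. By Fatou's lemma, this set has probability at most $C_0/N$.

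By Lemma 6.1(a), almost surely there is an $N$ such that $\xi_t^2\ge Q_{t-1}/N$ infinitely often. A root with $|\rho|<1$ gives $\lambda_t=O(S_t^\rho)=O(Q_{t-1})$. So $\xi_t^2/\lambda_t\not\to0$, and Theorem 4.6 completes the proof. ∎

**Remark 5.6** Thus $|\xi_t|^{2+\delta}$ in (1.3) can be replaced by $\xi_t^2\log^{1+\delta}(e+|\xi_t|)$ with $\delta>0$, but not by $\xi_t^2\log(e+|\xi_t|)$.

## 6 Appendix

**Lemma 6.1** *Each conclusion below holds almost surely on the set where its hypotheses hold.*

*(a) If $\eta_t\ge0$ is adapted and $\sum E\{\eta_t\mid\mathcal F_{t-1}\}<\infty$, then $\sum\eta_t<\infty$. For indicators the converse is also true.*

*(b) Let $\eta_t$ be a martingale difference with conditional variance $s_t^2$, and let $c_t$ be predictable. If $\sum|c_t|^2s_t^2<\infty$, then $\sum c_t\eta_t$ converges. Hence, if $0<d_t\uparrow\infty$ is predictable and $\sum|c_t|^2s_t^2/d_t^2<\infty$, then $\sum_{s=1}^tc_s\eta_s=o(d_t)$.*

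*(c) If $\eta_t\ge0$ is adapted, with finite conditional expectations, and $E\{\eta_t\mid\mathcal F_{t-1}\}\le\eta_{t-1}$ eventually, then $\eta_t$ has a finite limit.*

**Proof.** For (a) and (b), see Chow (1965) and Hall and Heyde (1980, Chapter 2). Part (c) is a special case of the theorem of Robbins and Siegmund (1971). ∎

**Lemma 6.2** *Suppose that (A2) holds, $c_t\ge0$, $\inf_t\nu_t>0$, and $\sum_{t:\nu_t\le q}c_t=O(\log q)$ as $q\to\infty$. Then $\sum c_tw(\nu_t)<\infty$. The growth assumption holds, in particular, if the sums of $c_t$ over the sets $\{t:q\le\nu_t<2q\}$ are uniformly bounded.*

**Proof.** The terms with $\nu_t\le2$ have a finite sum. For $\nu>2$,
$$w(\nu)\le\sum_{j\ge1}\big(w(2^j)-w(2^{j+1})\big)\mathbf 1\{\nu\le2^{j+1}\}.$$
So the sum of the other terms is at most
$$C\sum_{j\ge1}j\big(w(2^j)-w(2^{j+1})\big)=C\sum_{j\ge1}w(2^j)<\infty.\qquad∎$$

**Lemma 6.3** *Suppose that (A1) and (A2) hold. Let $c_t$ and $0<\nu_t\uparrow\infty$ be predictable, with $\lambda_t+\sum_{s=1}^t|c_s|^2=O(\nu_t)$. Then*
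$$\sum_{s=1}^tc_s\xi_s=o\big((\nu_tb(\nu_t))^{1/2}\big)=o(\nu_t).$$

**Proof.** The sums of $|c_t|^2/\nu_t$ over the sets $\{t:q\le\nu_t<2q\}$ are uniformly bounded. By Lemma 6.2,
$$\sum_t\frac{|c_t|^2\sigma_t^2}{\nu_tb(\nu_t)}\le C\sum_t\frac{|c_t|^2}{\nu_t}w(\nu_t)<\infty.$$
Now apply Lemma 6.1(b). ∎
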